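# Estimating the Gibbs Partition Function with Optimal Dependence on a Weak Relaxation Time Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a loose bound $T$ on the convergence time of Markov chains must cost when a Gibbs partition function is estimated with a rigorous error guarantee. The doubly adaptive algorithm of Haddadan, Zhuang, Cousins and Upfal pays $T/\varepsilon$ times a relative range, which is typically exponential in the size of the system, plus a trace variance term of order $1/\varepsilon^2$. Black-box reductions pay $T$ for every sample. We give an algorithm that attains relative error $\varepsilon$ with probability $1-\delta$ in
$$O\Big(\Big(\frac T\varepsilon+\frac{\mathcal A}{\varepsilon^2}\Big)\ln\frac1\delta\Big)$$
steps, where $\mathcal A$ is the true, unknown, integrated autocovariance along the annealing path. It improves on earlier work in three respects: (1) the relative range disappears; (2) $T$ has to bound only the relaxation time of the chain at the target temperature; and (3) the bound is optimal. In the black-box model the first term is necessary on essentially every instance, and for constant $\delta$ the whole bound is tight in the worst case.

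## 1 Introduction

Gibbs distributions describe systems of many interacting variables in statistical physics, combinatorics and probabilistic graphical models. Computing a likelihood or comparing two such models requires the normalizing constant, the *Gibbs partition function* (GPF). This is a sum of exponentially many terms, and it is usually estimated by Markov chain Monte Carlo (MCMC) along a sequence of temperatures.

A chain can appear to have converged while an important part of the state space remains unvisited. An estimator with a finite-sample guarantee must therefore be given some bound $T$ on the time its chains need to converge. The bounds one can prove are often much larger than the truth. Standard approximation schemes spend at least $T$ steps on each sample, so any slack in $T$ multiplies their whole running time.

Haddadan, Zhuang, Cousins and Upfal [10] showed that $T$ can be confined to a term of order $1/\varepsilon$, while the $1/\varepsilon^2$ term depends on the true behavior of the chains. In their main theorem, however, $T/\varepsilon$ is multiplied by the relative range of a product estimator. The variance term then typically dominates only for exponentially small $\varepsilon$. They identify this as the main limitation of their algorithm. They also point out that it depends on the largest relaxation time along the schedule, where one would hope for the average.

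In this work we reduce the coefficient of $T/\varepsilon$ to an absolute constant and prove that nothing better is possible. For polynomially small $\varepsilon$ we remove the second limitation as well.

### 1.1 Preliminaries and Prior Work

Let $\Omega$ be a finite set and $H:\Omega\to\{0\}\cup[1,h]$ a Hamiltonian, where $h\ge2$ is known. For $\beta\in[\beta_0,\beta_*]$ put
$$\pi_\beta(x)\doteq\frac{a(x)e^{-\beta H(x)}}{Z(\beta)},\qquad Z(\beta)\doteq\sum_{x\in\Omega}a(x)e^{-\beta H(x)} .$$
The numbers $a(x)>0$ are multiplicities, and the usual case is $a\equiv1$. We write $\Delta\doteq\beta_*-\beta_0$, $Q\doteq Z(\beta_*)/Z(\beta_0)$ and $q\doteq\ln(1/Q)$. Typically $\beta_0=0$, so that $Z(\beta_0)$ is known and $\pi_{\beta_0}$ is easy to sample.

For each $\beta$ we have an ergodic chain $\mathcal G_\beta$, reversible with respect to $\pi_\beta$ and measurable in $\beta$, such as the Glauber dynamics. Its *relaxation time* is $\tau_\beta\doteq1/(1-\lambda_\beta)$, where $\lambda_\beta$ is the largest absolute value of a nontrivial eigenvalue. Let $\tau\doteq\sup_\beta\tau_\beta$. Mixing times are taken at total variation distance $1/4$.

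An algorithm may *draw* a state from $\pi_{\beta_0}$, take a *step* of any $\mathcal G_\beta$ from a state it has seen, and evaluate $H$ at such states.

**Problem 1.** Given $\varepsilon\in(0,1)$, $\delta\in(0,1/2]$ and an integer $T\ge\tau_{\beta_*}$, return $\hat Q$ such that $|\hat Q-Q|\le\varepsilon Q$ with probability at least $1-\delta$.

We charge $1$ for a step and $T$ for a draw, and call the total the *cost*. Exact draws are not essential. If $T$ also bounds the mixing time of $\mathcal G_{\beta_0}$, as in [10], the $i$th draw can be replaced by $T\lceil\log_2(2i^2/\delta)\rceil$ steps from any state. This adds at most $\delta$ to the failure probability and multiplies the cost by at most a logarithmic factor.

**Cooling schedules and black-box sampling.** A line of work on cooling schedules [3, 24, 14, 17, 11] shows that $O(q\ln h/\varepsilon^2)$ independent Gibbs samples suffice for constant $\delta$ and $q\ge1$. Guo, Liu, Yang, Yin and Zhang [8] recently achieved this with the non-adaptive schedule of [12], and proved it optimal when $\ln h\le q$. Producing the samples by MCMC takes $\tilde O(Tq\ln h/\varepsilon^2)$ steps, where $T$ must bound all the mixing times.

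**Doubly adaptive estimation.** Take a schedule $\beta_0<\beta_1<\dots<\beta_\ell=\beta_*$. Huber's paired product estimator [14] uses
$$f_i\doteq e^{-(\beta_{i+1}-\beta_i)H/2},\quad g_i\doteq 1/f_i,\quad F\doteq\prod_{i=0}^{\ell-1}f_i(x_i),\quad G\doteq\prod_{i=0}^{\ell-1}g_i(x_{i+1}),$$
with independent $x_i\sim\pi_{\beta_i}$, so that $Q=\mathbb EF/\mathbb EG$.

Building on [4], the algorithm SuperChainTraceGibbs of [10] estimates both means on the *product chain*, which updates a uniformly chosen coordinate $x_i$ by $\mathcal G_{\beta_i}$. Let $\tau_{\rm prx}$ be the relaxation time of this chain, rounded up, and let $T_{\rm prx}$ be a known bound on it. Write $\mathbb V_{\rm rel}[Y]\doteq\operatorname{Var}Y/(\mathbb EY)^2$. Let ${\rm Reltrv}^m[F]$ be the relative variance of the average of $F$ over $m$ consecutive stationary states. Theorem 2.4 of [10] bounds the number of steps by
$$\tilde O\Big(\Big(\frac{T_{\rm prx}\cdot{\rm relR}}\varepsilon+\frac{\rm Trv}{\varepsilon^2}\Big)\ln\frac1\delta\Big),\tag{1}$$
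where
$${\rm relR}\doteq\frac{{\rm Range}(F)}{\mathbb EF}+\frac{{\rm Range}(G)}{\mathbb EG},\qquad {\rm Trv}\doteq\tau_{\rm prx}\big({\rm Reltrv}^{\tau_{\rm prx}}[F]+{\rm Reltrv}^{\tau_{\rm prx}}[G]\big).$$

The relative range is large for every schedule. Log-convexity of $Z$ gives $\mathbb EF\le\sqrt Q$. If $\min H=0$, then ${\rm Range}(F)\ge1-\sqrt Q$, and so ${\rm relR}\ge e^{q/2}-1$. In spin systems at a fixed temperature, $q$ usually grows at least linearly with the number of variables.

**Annealed importance sampling.** We use the annealing runs of Jarzynski [15] and Neal [19]. We combine forward and backward runs by Bennett's acceptance ratio [2], as Crooks [5] and Neal [20] do.

The quantity $\mathcal A$ goes back to Sivak and Crooks [23]. Guo, Tao and Chen [9] call it the *action*, and prove that annealed Langevin diffusion run for time $O(\mathcal A/\varepsilon^2)$ estimates a normalizing constant. Our Lemma 2.3 is a finite-state counterpart of their bound. He et al. [13] develop a discrete action for sampling. Patel, Campbell and Bouchard-Côté [21] prove a central limit theorem with a variance of this form, and use it to tune schedules.

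To turn such bounds into a guarantee, one must know the action or the mixing constants in advance. Our problem is to decide from the data when to stop. Bidirectional Monte Carlo [7] and the confidence intervals of Aldous and Bandyopadhyay [1] certify accuracy from data, but they need exact samples from the target. We avoid such samples through Kac's return time formula [16], which was applied to partition functions of restricted Boltzmann machines in [22].

### 1.2 Our Main Contributions

- We solve Problem 1 at cost $O((T/\varepsilon+\mathcal A/\varepsilon^2)\ln(1/\delta))$, with no relative range and no hidden logarithms (Theorem 2.4). The algorithm needs no bound on the intermediate chains, on $\mathcal A$, or on the smallest stationary probability.
- With the schedule and the chains of [10], $\mathcal A=O({\rm Trv})$ whenever consecutive partition functions are within a constant factor (Lemma 2.5). Thus $T_{\rm prx}\cdot{\rm relR}$ in (1) becomes $T$, and the variance term is kept.
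- With an explicit schedule, $\mathcal A=O(\tau\bar q\ln h)$ for any known bound $\bar q\ge\max(q,1)$ (Corollary 2.6). A pilot stage replaces $\tau$ by an average of relaxation times (Theorem 2.7).
- We prove matching lower bounds (Theorem 3.1 and Corollary 3.2).
- Our main tool is an unbiased return time estimator that needs no burn-in. Its relative variance is controlled by a bounded statistic that the algorithm observes (Lemma 2.1).

## 2 Algorithms

We first present a mean estimator, TourMeanEst. We then present RoundTripGibbs, which calls it once for forward and once for backward annealing runs. All proofs are in the Appendix.

**Notation.** Let $P$ be an irreducible chain, reversible with respect to $\pi$. Inner products and norms are those of $L^2(\pi)$, and $\pi(f)$ is the mean of $f$. The Dirichlet form is $\mathcal E_P(\phi)\doteq\langle\phi,(I-P)\phi\rangle$. The *integrated autocovariance* of $f$ is
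$$\sigma^2(P,f)\doteq\big\langle f-\pi(f),(I-P)^{-1}(f-\pi(f))\big\rangle=\sup_{\phi\text{ nonconstant}}\frac{\operatorname{Cov}_\pi(f,\phi)^2}{\mathcal E_P(\phi)} .\tag{2}$$
It is at most the relaxation time of $P$ times $\operatorname{Var}_\pi f$. All implicit constants are absolute.

### 2.1 Tours and TourMeanEst

**Definition 2.1 (Probing problem and tour).** Let $K$ be a finite chain, reversible with respect to $\pi$, whose nontrivial eigenvalues lie in $[0,\lambda]$ for some $\lambda\le1/4$. A *probe* at a state $x$ uses fresh randomness to return a number $V\in[0,1]$ whose law depends only on $x$. Put
$$u(x)\doteq\mathbb E[V\mid x],\qquad p\doteq1-\pi(u),\qquad\nu(x)\doteq\frac{\pi(x)(1-u(x))}p .$$
We assume that $p>0$ and that we can sample from $\nu$.

A *tour* starts at $X_0\sim\nu$. For $j=1,2,\dots$ it moves to $X_j\sim K(X_{j-1},\cdot)$ and probes $X_j$, obtaining $V_j$. If $j\ge2$, it then stops with probability $1-V_j$. If it stops at index $J$, its *value* is
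$$Y\doteq1+V_1(J-1).$$

Think of $V$ as the probability that a trial fails. Then $\nu$ is the stationary law conditioned on a success, and Kac's formula says that the next success comes after $1/p$ trials on average. The value $Y$ is this waiting time with the first coin flip averaged out. Averaging it out makes the variance quadratic in $V$.

**Lemma 2.1.** Let $\theta\doteq\mathbb E[V_1^2]$ for a tour, and let $\mathbb E_\pi[V^2]$ refer to a probe at a stationary state. Then:

1. $\mathbb EY=1/p$ and $\mathbb EJ\le2/p$;
2. $p\le\mathbb E[1-V_1]\le p+\lambda$ and $\theta\le\mathbb E_\pi[V^2]/p$;
3. $\mathbb V_{\rm rel}[Y]\le54\,\theta$.

Part 3 holds however small $p$ is. Since $V_1^2$ is observable and bounded, a short first stage can fix the sample size, as in the estimator of Dagum, Karp, Luby and Ross [6].

> **Algorithm 1: TourMeanEst$(\varepsilon)$**
>
> 1. Run $\lceil1/\varepsilon\rceil$ independent tours, and let $\hat\theta$ be the average of $V_1^2$ over them.
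> 2. Run $\lceil864(\hat\theta+\varepsilon)/\varepsilon^2\rceil$ further independent tours, and return the average $\bar Y$ of their values.

**Theorem 2.2 (Correctness and efficiency of TourMeanEst).** With probability at least $15/16$ we have $|p\bar Y-1|\le\varepsilon$. The expected number of tours is $O(1/\varepsilon+\theta/\varepsilon^2)$.

### 2.2 The adaptive algorithm RoundTripGibbs

**Definition 2.2 (Annealing path and action).** An *annealing path* consists of weights $w_t:\Omega\to(0,\infty)$ and chains $P_t$, for $t\in[0,1]$, with the following properties.

- The weights are computable from $H$, continuous and piecewise $C^1$ in $t$, with $w_0=e^{-\beta_0H}$ and $w_1=e^{-\beta_*H}$.
- The chain $P_t$ is irreducible, measurable in $t$, and reversible with respect to $\varpi_t\propto a\,w_t$. A step of $P_t$ costs one step of some $\mathcal G_\beta$.

The *action* of the path is
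$$\mathcal A\doteq\int_0^1\sigma^2(P_t,\partial_t\ln w_t)\,dt .$$

A *run of length $N$* uses the points $t_1<\dots<t_n$ of a fresh Poisson process of rate $N$ on $[0,1]$, together with $t_0=0$ and $t_{n+1}=1$.

- A *forward run* draws $x_0\sim\pi_{\beta_0}$, then takes $x_j\sim P_{t_j}(x_{j-1},\cdot)$ for $j=1,\dots,n$. Its *endpoint* is $x_n$.
- A *backward run from $x$* sets $x_n=x$, then takes $x_{j-1}\sim P_{t_j}(x_j,\cdot)$ for $j=n,\dots,1$.

In both cases the *weight* of the run is
$$W\doteq\prod_{j=0}^n\frac{w_{t_{j+1}}(x_j)}{w_{t_j}(x_j)} .$$
Let $\mathbb P_\to$ be the law of a forward run, and $\mathbb P_\leftarrow$ the law of a backward run from $x\sim\pi_{\beta_*}$. The first statement below is the Crooks identity [5].

**Lemma 2.3.** We have $d\mathbb P_\leftarrow/d\mathbb P_\to=W/Q$, and
$$\mathbb E_\to\Big[\big(\sqrt{W/Q}-1\big)^2\Big]\le\frac{\mathcal A}{2N}.$$

Fix a length $N\ge4T$ and a threshold $c>0$. We *accept* a forward run with probability $\min(1,W/c)$ and a backward run with probability $\min(1,c/W)$. Let $p_\to$ and $p_\leftarrow$ be the overall acceptance probabilities under $\mathbb P_\to$ and $\mathbb P_\leftarrow$. By Lemma 2.3, for every $x\in\Omega$,
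$$\mathbb E_\to\big[\min(1,W/c)\,\mathbf 1\{x_n=x\}\big]=\frac Qc\,\pi_{\beta_*}(x)\,\mathbb E_\leftarrow\big[\min(1,c/W)\mid x_n=x\big].\tag{3}$$
Summing over $x$ gives
$$Q=c\,p_\to/p_\leftarrow.\tag{4}$$

Each acceptance probability is the parameter $p$ of a probing problem.

- **The forward problem.** The chain $K$ has a single state. A probe performs a forward run and returns $(1-W/c)_+$. Here $p=p_\to$.
- **The backward problem.** The chain is $K=\exp(N(\mathcal G_{\beta_*}-I))$, which takes a Poisson$(N)$ number of steps of $\mathcal G_{\beta_*}$. We may take $\lambda=e^{-N/T}<1/4$. A probe at $x$ performs a backward run from $x$ and returns $(1-c/W)_+$. Here $p=p_\leftarrow$.

By (3), the endpoint of an accepted forward run has *exactly* the law $\nu$ of the backward problem. We can therefore start a backward tour by repeating forward runs until one is accepted. This holds for all $N$ and $c$, even if the runs are far from equilibrium.

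> **Algorithm 2: RoundTripGibbs$(T,\varepsilon,\delta)$**
>
> Start $k=2\lceil16\ln(2/\delta)\rceil$ independent copies of the following procedure.
>
> 1. *Calibration.* For $N=4T,8T,16T,\dots$:
>    - Perform a forward run, and let $c$ be its weight.
>    - Perform a second forward run, move its endpoint once by $\exp(N(\mathcal G_{\beta_*}-I))$, and perform a backward run from the resulting state.
>    - If the last two runs are both accepted, keep $(N,c)$ and go to step 2.
> 2. *Estimation.* Apply TourMeanEst$(\varepsilon/3)$ to the forward and backward problems, obtaining $\bar Y_\to$ and $\bar Y_\leftarrow$. Output $c\,\bar Y_\leftarrow/\bar Y_\to$.
>
> Always advance the unfinished copy with the least cost so far. When $k/2$ copies have finished, return a median of their outputs.

**Theorem 2.4 (Main theorem).** Fix any annealing path and suppose $T\ge\tau_{\beta_*}$. The probability that RoundTripGibbs returns a value outside $[(1-\varepsilon)Q,(1+\varepsilon)Q]$ is at most $\delta/2$. If $\mathcal A<\infty$, then with probability at least $1-\delta/2$ it halts with cost
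$$O\Big(\Big(\frac T\varepsilon+\frac{\mathcal A}{\varepsilon^2}\Big)\ln\frac1\delta\Big).$$

### 2.3 Choosing the annealing path

**The paired product path.** We first compare Theorem 2.4 with (1), using the same schedule and the same chains.

**Lemma 2.5.** Let $\beta_0<\dots<\beta_\ell=\beta_*$ be any schedule, and put $\kappa\doteq\max_iZ(\beta_i)/Z(\beta_{i+1})$. There is an explicit annealing path that uses only $\mathcal G_{\beta_0},\dots,\mathcal G_{\beta_\ell}$ and satisfies $\mathcal A\le24\kappa^2\,{\rm Trv}$.

The schedule of [10] comes from the TPA method of [14, 17]. It places the numbers $\ln Z(\beta_i)$ at every $d$th point of a Poisson process of rate $\Theta(\ln h)$, for a constant $d$. With probability $0.99$, therefore, $\ln\kappa=O(1+\ln(2+q)/\ln h)$. So $\kappa=O(1)$ in the usual case that $q$ is at most polynomial in $h$.

**Gibbs paths.** No separate stage is needed to construct a schedule. Let $\rho$ be a piecewise continuous probability density on $[\beta_0,\beta_*]$, bounded away from zero, and let $\beta(t)$ be its quantile function. The *Gibbs path of $\rho$* has $w_t=e^{-\beta(t)H}$ and $P_t=\mathcal G_{\beta(t)}$. With $\sigma_\beta^2\doteq\sigma^2(\mathcal G_\beta,H)$, its action is
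$$\mathcal A=\int_{\beta_0}^{\beta_*}\frac{\sigma_\beta^2}{\rho(\beta)}\,d\beta .\tag{5}$$
The two densities below are continuous versions of the non-adaptive schedules in [3, 12, 8].

**Corollary 2.6.** Write $s=\beta-\beta_0$.

1. If $\rho\propto1/(s+1/h)$, then $\mathcal A\le\tau(q+1)\ln(1+\Delta h)$.
2. If a bound $\bar q\ge\max(q,1)$ is known and $\rho\propto1/\big((s+\bar q/h)(1+s/\bar q)\big)$, then $\mathcal A\le22\,\tau\bar q\ln h$.

In the second case, RoundTripGibbs solves Problem 1, without knowing $\tau$, at cost
$$O\Big(\Big(\frac T\varepsilon+\frac{\tau\bar q\ln h}{\varepsilon^2}\Big)\ln\frac1\delta\Big).\tag{6}$$

Thus $T$ may overestimate $\tau$ by a factor of $\bar q\ln h/\varepsilon$ without changing the order of the bound. Table 1 summarizes the comparison.

| Method | The given bound must cover | Cost, omitting $\ln(1/\delta)$ |
|---|---|---|
| Black-box MCMC [17, 11, 8] | all chains | $\tilde O(Tq\ln h/\varepsilon^2)$ |
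| SuperChainTraceGibbs [10] | all chains | $\tilde O(T_{\rm prx}\,{\rm relR}/\varepsilon+{\rm Trv}/\varepsilon^2)$ |
| RoundTripGibbs, Lemma 2.5 | the target chain | $O(T/\varepsilon+\kappa^2{\rm Trv}/\varepsilon^2)$ |
| RoundTripGibbs, Corollary 2.6 | the target chain | $O(T/\varepsilon+\tau\bar q\ln h/\varepsilon^2)$ |

*Table 1. When $\min H=0$, we have ${\rm relR}\ge e^{q/2}-1$. The two middle rows take the schedule as given.*

**Learning the path.** The path affects only the cost, so it can be tuned without endangering correctness. Partition $[\beta_0,\beta_*]$ into intervals $I_1,\dots,I_\ell$ of length at most $1/h$, and put
$$A_i\doteq|I_i|\int_{I_i}\sigma^2_\beta\,d\beta,\qquad\mathcal L\doteq\sum_{i=1}^\ell\sqrt{A_i}.$$
A density that spreads mass $\omega_i$ uniformly on $I_i$ has action $\sum_iA_i/\omega_i$. The infimum over $\omega$ is $\mathcal L^2$. The corresponding allocation is the known optimal one [23, 21]. The next theorem attains its cost with a finite-sample guarantee.

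**Theorem 2.7.** Let $t_{\rm mix}\ge1$ be the largest true mixing time of the chains $\mathcal G_\beta$, which the algorithm does not know. Let each copy in RoundTripGibbs choose its Gibbs path by the pilot stage of §A.4. The correctness guarantee is unchanged. If $1/\varepsilon\ge12\,\ell^{3/2}t_{\rm mix}\ln(2\ell t_{\rm mix})$, then with probability at least $1-\delta/2$ the cost is
$$O\Big(\Big(\frac T\varepsilon+\frac{1+\mathcal L^2}{\varepsilon^2}\Big)\ln\frac1\delta\Big).$$

Furthermore, let $C_1,\dots,C_n$ partition $[\beta_0,\beta_*]$ into $n\ge\ln(1+\Delta h)$ intervals of equal mass under the first density of Corollary 2.6. If the $I_i$ refine this partition, then
$$\mathcal L^2\le e\,(q+1)\ln(1+\Delta h)\cdot\frac1n\sum_{j=1}^n\sup_{\beta\in C_j}\tau_\beta .$$

## 3 Lower Bounds

Our lower bounds hold even for algorithms that receive the stronger promise used in earlier work. Call an algorithm *$T$-valid* if it meets the $(\varepsilon,\delta)$ guarantee on every instance in which all chains have mixing and relaxation times at most $T$. It may also be given a bound $\bar q\ge q$.

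**Theorem 3.1.** Let $\varepsilon\le1/200$ and $\delta\le1/8$. Take *any* instance with $Q\le1/2$ whose chains all have mixing and relaxation times at most $T/3$. On this instance, with probability at least $1/2$, the numbers of steps and draws made by a $T$-valid algorithm satisfy
$$n_{\rm step}+TQ\,n_{\rm draw}>\frac T{24\varepsilon}\ln\frac1{4\delta}.$$

The cost is at least the left side. On each such instance, Theorem 2.4 is therefore optimal up to a constant, including its dependence on $\delta$, whenever $T\ge\mathcal A/\varepsilon$. If $q\ge\ln T$, the lower bound holds even when draws cost $1$.

**Corollary 3.2.** Let $\bar q\ge\ln h\ge256$, $\varepsilon\le1/200$ and $\delta=1/20$. Let $\tau_0\ge1$ be an integer and $T\ge6\tau_0$. Suppose a $T$-valid algorithm has cost at most $B$, with probability at least $1-\delta$, on every instance with $q\le\bar q$, $\tau\le\tau_0$ and mixing times at most $2\tau_0$. Then
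$$B=\Omega\Big(\frac T\varepsilon+\frac{\tau_0\bar q\ln h}{\varepsilon^2}\Big).$$

This matches (6). The second term follows by a reduction from the sample lower bound of [8].

## 4 Conclusions: advantages and limitations

The price of a weak bound $T$ is an additive $\Theta((T/\varepsilon)\ln(1/\delta))$ steps. It does not grow with the size of the system, the range of the Hamiltonian or the length of the schedule. The reason is that convergence has to be certified only at the target temperature. Slow intermediate chains cause rejected runs, which lengthen the tours but do not bias their values.

**Limitations.** We assume reversible chains. The lower bounds concern black-box access, and algorithms that exploit the structure of a particular model may be faster. The $1/\varepsilon^2$ term is proved optimal in the worst case only, and Theorem 2.7 requires polynomially small $\varepsilon$. We have not optimized constants or run experiments.

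## A Appendix

### A.1 Missing proofs: tours and TourMeanEst

**Proof of Lemma 2.1.** Continue the sequence $(X_j,V_j)$ beyond the stopping index. Let $\mathbb E_\pi$ refer to the stationary version, in which $X_0\sim\pi$ is also probed and gives $V_0$. By the definition of $\nu$, every nonnegative function $\Phi$ of $V_1,V_2,\dots$ satisfies
$$\mathbb E\Phi=\mathbb E_\pi[(1-V_0)\Phi]/p.\tag{7}$$
Given all the probes, the event $J-1\ge k$ has probability $V_2\cdots V_k$. For $k=1$ this is an empty product.

We first bound $b_k\doteq\mathbb E_\pi[V_1\cdots V_k]$, where $b_0=1$, by a standard argument for walks on expanders. Let $\Pi$ be the projection onto constants, and let $D$ be multiplication by $\sqrt u$. The eigenvalue assumption gives $K=\frac34\Pi+\frac14C$ with $\|C\|\le1$. Since $\|D\Pi D\|=\pi(u)=1-p$ and $\|D\|\le1$,
$$\|DKD\|\le r\doteq1-\tfrac34p .$$
Hence, for $k\ge1$,
$$b_k=\big\langle\sqrt u,(DKD)^{k-1}\sqrt u\big\rangle\le r^{k-1}.\tag{8}$$

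*Part 1.* By (7) and stationarity, $\mathbb E[V_1\cdots V_k]=(b_k-b_{k+1})/p$ for $k\ge0$. Since $b_k\to0$,
$$\mathbb EY=\sum_{k\ge0}\mathbb E[V_1\cdots V_k]=\frac1p .$$
Next, $1-V_0\le(1-V_0)V_1+(1-V_1)$. So (7) gives
$$\mathbb E[J-1]\le\frac1p\sum_{k\ge1}\big((b_k-b_{k+1})+(b_{k-1}-b_k)\big)=\frac{b_0+b_1}p=\frac2p-1 .$$

*Part 2.* We have
$$\mathbb E[1-V_1]=\frac{\langle1-u,K(1-u)\rangle}p=p+\frac{\operatorname{Cov}_\pi(u,Ku)}p,$$
and $0\le\operatorname{Cov}_\pi(u,Ku)\le\lambda\operatorname{Var}_\pi u\le\lambda p$. For the second claim put $s(x)\doteq\mathbb E[V^2\mid x]$. Then $p\theta=\langle1-u,Ks\rangle\le\pi(s)$.

*Part 3.* We start from
$$\mathbb V_{\rm rel}[Y]\le p^2\,\mathbb E[(Y-1)^2]=p^2\sum_{k\ge1}(2k-1)\,\mathbb E[V_1^2V_2\cdots V_k].\tag{9}$$

Suppose first that $p<1/2$. Using $V_1^2\le V_1$, summation by parts and (8), we bound (9) by
$$p\sum_{k\ge1}(2k-1)(b_k-b_{k+1})\le2p\sum_{k\ge1}b_k\le\frac83 .$$
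By part 2, $\theta\ge(\mathbb EV_1)^2\ge(1-p-\lambda)^2\ge1/16$. Hence $8/3\le54\theta$.

Now suppose that $p\ge1/2$, so that $r\le5/8$. Since $u^2\le s$ and $s^2\le s$, we have $\|u\|\,\|s\|\le\pi(s)$. For $k\le2$, clearly $\mathbb E_\pi[V_1^2V_2\cdots V_k]\le\pi(s)$. For $k\ge3$,
$$\mathbb E_\pi[V_1^2V_2\cdots V_k]=\big\langle s,KD(DKD)^{k-3}DKu\big\rangle\le\pi(s)\,r^{k-3}.$$
By (7), the expression in (9) is therefore at most
$$\pi(s)\Big(4+\sum_{i\ge0}(2i+5)(5/8)^i\Big)\le27\,\pi(s).$$
Finally,
$$p\theta=p\,\pi(s)-\operatorname{Cov}_\pi(u,Ks)\ge p\,\pi(s)-\lambda\|u\|\,\|s\|\ge(p-\tfrac14)\pi(s)\ge\tfrac p2\pi(s).$$
So $\pi(s)\le2\theta$, which completes the proof. ∎

**Lemma A.1.** Let $S_1,\dots,S_n\in[0,b]$ be i.i.d. with mean $\mu$ and average $\bar S$. Then $\mathbb E[\mu/(\bar S+b/n)]\le1$.

*Proof.* Add an independent copy $S_{n+1}$, and read $0/0$ as $0$. By independence and then by symmetry,
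$$\mathbb E\frac\mu{n\bar S+b}=\mathbb E\frac{S_{n+1}}{n\bar S+b}\le\mathbb E\frac{S_{n+1}}{S_1+\dots+S_{n+1}}\le\frac1{n+1}.\qquad∎$$

**Proof of Theorem 2.2.** Condition on the first stage. By Lemma 2.1 and Chebyshev's inequality, the failure probability is at most
$$\frac{54\theta}{864(\hat\theta+\varepsilon)}=\frac1{16}\cdot\frac\theta{\hat\theta+\varepsilon}.$$
Lemma A.1, with $b=1$ and $n=\lceil1/\varepsilon\rceil$, bounds the expectation of this by $1/16$. The bound on the number of tours follows from $\mathbb E\hat\theta=\theta$. ∎

### A.2 Missing proofs from the analysis of RoundTripGibbs

**Proof of Lemma 2.3.** Condition on the times $t_j$. Reversibility gives
$$P_{t_j}(x_j,x_{j-1})=P_{t_j}(x_{j-1},x_j)\,\frac{\varpi_{t_j}(x_{j-1})}{\varpi_{t_j}(x_j)}.$$
The ratio of the backward to the forward probability of $(x_0,\dots,x_n)$ is thus
$$\frac{\varpi_1(x_n)}{\varpi_0(x_0)}\prod_{j=1}^n\frac{\varpi_{t_j}(x_{j-1})}{\varpi_{t_j}(x_j)}=\prod_{j=0}^n\frac{\varpi_{t_{j+1}}(x_j)}{\varpi_{t_j}(x_j)}=\frac WQ .$$
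In particular $\mathbb E_\to W=Q$. Put $\zeta\doteq1-\mathbb E_\to\sqrt{W/Q}$. The expectation to be bounded equals $2\zeta$.

Let $X_t$ be the state of the forward run at time $t$. It is a jump process with generator $N(P_t-I)$. Let $\xi_t\doteq\partial_t\ln\varpi_t$. This function differs from $\partial_t\ln w_t$ by a constant and has mean zero under $\varpi_t$. Also $\int_0^1\xi_t(X_t)\,dt=\ln(W/Q)$. Define
$$m_t(x)\doteq\mathbb E_\to\Big[\mathbf 1\{X_t=x\}\exp\Big(\tfrac12\int_0^t\xi_s(X_s)\,ds\Big)\Big],\qquad\phi_t\doteq m_t/\varpi_t .$$
Then $\phi_0=1$ and $\varpi_1(\phi_1)=1-\zeta$.

The row vector $m_t$ is absolutely continuous in $t$. For almost every $t$ it satisfies the forward (Feynman–Kac) equation $\dot m_t=Nm_t(P_t-I)+\frac12\xi_tm_t$. By reversibility this becomes
$$\dot\phi_t=N(P_t-I)\phi_t-\tfrac12\xi_t\phi_t .$$
Together with $\dot\varpi_t=\xi_t\varpi_t$, it yields
$$\frac d{dt}\varpi_t(\phi_t)=\tfrac12\operatorname{Cov}_{\varpi_t}(\xi_t,\phi_t),\qquad\frac d{dt}\varpi_t(\phi_t^2)=-2N\,\mathcal E_{P_t}(\phi_t).$$
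Integrating the second identity gives
$$2N\int_0^1\mathcal E_{P_t}(\phi_t)\,dt=1-\varpi_1(\phi_1^2)\le1-(1-\zeta)^2\le2\zeta .$$
Integrating the first, and applying (2) and the Cauchy–Schwarz inequality, gives
$$\zeta\le\frac12\Big(\mathcal A\int_0^1\mathcal E_{P_t}(\phi_t)\,dt\Big)^{1/2}\le\frac12\sqrt{\mathcal A\zeta/N}.$$
Hence $\zeta\le\mathcal A/(4N)$. ∎

**Lemma A.2.** A single copy in Algorithm 2 outputs a value outside $(1\pm\varepsilon)Q$ with probability at most $1/8$. If $\mathcal A<\infty$, then with probability at least $4/5$ it halts with cost $O(T/\varepsilon+\mathcal A/\varepsilon^2)$.

*Proof.* **Correctness.** Condition on any outcome $(N,c)$ of the calibration. By Theorem 2.2, with probability at least $7/8$ both $p_\to\bar Y_\to$ and $p_\leftarrow\bar Y_\leftarrow$ lie in $[1-\varepsilon/3,1+\varepsilon/3]$. By (4), the output divided by $Q$ is the ratio of these two numbers. It therefore lies in $[1-\varepsilon,1+\varepsilon]$.

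**Costs and stopping probabilities.** For given $(N,c)$, put $p_{\min}\doteq\min(p_\to,p_\leftarrow)$. Conditionally on the past, a forward run has expected cost $T+N\le2N$. A backward run or a move of the backward problem has expected cost $N$. So a calibration round has expected cost at most $6N$.

Starting a backward tour takes $1/p_\to$ forward runs on average. By Lemma 2.1(1) and Wald's identity, a tour of either problem has expected cost at most
$$6N/p_{\min}.\tag{10}$$

Given $c$, a calibration round succeeds with probability $p_\to\,\mathbb E[1-V_1]$, where $V_1$ refers to a backward tour. By Lemma 2.1(2),
$$p_\to p_\leftarrow\le\mathbb P(\text{the round succeeds}\mid c)\le p_{\min}+e^{-N/T}.\tag{11}$$

**The round in which runs become long enough.** Let $N_*$ be the first of $4T,8T,\dots$ that is at least $10^6\mathcal A$. Put $d\doteq\sqrt{\mathcal A/(2N_*)}\le10^{-3}$. In round $N_*$, call $c$ *good* if $z\doteq\sqrt{c/Q}$ satisfies $|z-1|\le6d$. By Lemma 2.3 and Markov's inequality, $c$ is good with probability at least $35/36$.

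Fix a good $c$, and let $y\doteq\sqrt{W/Q}$ for a fresh run. Then $\mathbb E_\to(y-z)^2\le(7d)^2$. Using $(1-x^2)_+\le2|1-x|$ for $x\ge0$, and $d\mathbb P_\leftarrow=y^2d\mathbb P_\to$, we get
$$\mathbb E_\to(1-W/c)_+^2\le\frac4{z^2}\,\mathbb E_\to(y-z)^2\le(15d)^2,$$
$$\mathbb E_\leftarrow(1-c/W)_+^2\le4\,\mathbb E_\to(y-z)^2\le(15d)^2 .$$
It follows that $p_{\min}\ge1-15d\ge0.985$. By (11), the round succeeds with probability at least $0.97$. By Lemma 2.1(2), $\theta=O(\mathcal A/N_*)$ in both probing problems.

**Unfavorable calibrations.** We exclude two events.

- The calibration reaches round $N_*$, and either $c$ is not good or the round fails. This has probability at most $1/36+0.03<0.06$.
- The calibration stops at some $N<N_*$ with $p_{\min}<N/(50N_*)$. Summing (11) over the rounds, this has probability at most
$$\sum_{N<N_*}\frac N{50N_*}+\sum_{j\ge0}e^{-4\cdot2^j}<0.04 .$$

**Total cost.** Outside these events, one of two cases occurs.

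In the first case, the calibration stops at $N_*$ with a good $c$. By (10) and Theorem 2.2, the estimation has conditional expected cost $O(N_*/\varepsilon+\mathcal A/\varepsilon^2)$. Here $N_*=O(T+\mathcal A)$.

In the second case, it stops at some $N<N_*$ with $N/p_{\min}\le50N_*$. Then $N_*>4T$, so $N_*\le2\cdot10^6\mathcal A$. Each tour has expected cost $O(\mathcal A)$ by (10), and $\theta\le1$. The estimation thus has conditional expected cost $O(\mathcal A/\varepsilon^2)$.

The calibration rounds up to $N_*$ have total expected cost at most $12N_*$. So the cost, multiplied by the indicator that neither excluded event occurs, has expectation $O(T/\varepsilon+\mathcal A/\varepsilon^2)$. By Markov's inequality, it exceeds ten times this bound with probability at most $0.1$. The three failure probabilities sum to at most $1/5$. ∎

**Proof of Theorem 2.4.** Imagine that every copy is allowed to run forever. If the returned median is outside $(1\pm\varepsilon)Q$, then at least $k/4$ of the $k$ independent copies eventually output such a value. By Lemma A.2 and Hoeffding's inequality, this has probability at most $e^{-k/32}\le\delta/2$.

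For the cost, we use only that each copy halts within cost $B=O(T/\varepsilon+\mathcal A/\varepsilon^2)$ with probability at least $2/3$. Except with probability $e^{-k/18}\le\delta/2$, at least $k/2$ copies do so. In that case the scheduling rule never advances a copy whose cost already exceeds $B$. The total cost is then at most $k(B+T)$. ∎

### A.3 Missing proofs: bounds on the action

**Proof of Lemma 2.5.** *Construction.* The path has $2\ell$ segments, each traversed in time $1/(2\ell)$. A segment is specified by a pair $(\beta,f)$, which is either $(\beta_i,f_i)$ or $(\beta_{i+1},g_i)$. Its weights are $e^{-\beta H}v_u$, where
$$v_u\doteq u^2+(1-u^2)f,\qquad u\in[0,1].$$
For $i=0,\dots,\ell-1$ in turn, we traverse $(\beta_i,f_i)$ from $u=1$ to $u=0$, and then $(\beta_{i+1},g_i)$ from $u=0$ to $u=1$, at constant speed. The weights are continuous because $e^{-\beta_iH}f_i=e^{-\beta_{i+1}H}g_i$.

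The chain $P_u$ on a segment is the Metropolis chain that proposes $y\sim\mathcal G_\beta(x,\cdot)$ and accepts with probability $\min(1,v_u(y)/v_u(x))$.

*Upper bound on the action.* Fix a segment, and write $\pi=\pi_\beta$, $\mu=\pi(f)$ and $m_u=\pi(v_u)$. Then $\mu\in[1/\kappa,\kappa]$ and $m_u\ge\min(1,\mu)$. The stationary law of $P_u$ is $\varpi_u=\pi v_u/m_u$. For $x\ne y$,
$$\varpi_u(x)P_u(x,y)=\pi(x)\mathcal G_\beta(x,y)\,\frac{\min(v_u(x),v_u(y))}{m_u}.$$
Since $v_u\ge u^2$, we obtain $\mathcal E_{P_u}(\phi)\ge(u^2/m_u)\,\mathcal E_{\mathcal G_\beta}(\phi)$. Differentiating $\varpi_u(\phi)$ in $u$ gives
$$\operatorname{Cov}_{\varpi_u}(\partial_u\ln v_u,\phi)=\partial_u\varpi_u(\phi)=-\frac{2u}{m_u^2}\operatorname{Cov}_\pi(f,\phi).$$
By (2), for $u>0$,
$$\sigma^2(P_u,\partial_u\ln v_u)\le\frac{4\sigma^2(\mathcal G_\beta,f)}{m_u^3}\le4\kappa^2\,\sigma^2(\mathcal G_\beta,f/\mu).$$
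Let $\Sigma$ be the sum of $\sigma^2(\mathcal G_\beta,f/\mu)$ over all segments. Traversing a segment at speed $2\ell$ multiplies its action by $2\ell$. Hence $\mathcal A\le8\kappa^2\ell\,\Sigma$.

*Lower bound on* Trv. Let $m=\tau_{\rm prx}$. Consider a unit eigenfunction of the product chain with eigenvalue $\lambda\in[0,1-1/m]$. The variance of its average over $m$ stationary states, multiplied by $m$, is
$$1+2\sum_{j=1}^{m-1}\Big(1-\frac jm\Big)\lambda^j\ge\sum_{j=0}^{\lfloor m/2\rfloor}\lambda^j\ge\frac{1-e^{-1/2}}{1-\lambda}\ge\frac1{3(1-\lambda)}.$$

The mean-zero functions of the single coordinate $x_i$ form an invariant subspace, and these subspaces are orthogonal. On the $i$th one, the product chain acts as $I-(I-\mathcal G_{\beta_i})/(\ell+1)$, whose eigenvalues are nonnegative. The projection of $F/\mathbb EF$ on it is $f_i/\pi_{\beta_i}(f_i)-1$, for $i<\ell$. The projections of $G/\mathbb EG$ are analogous.

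The variance of a trace average is additive over orthogonal invariant subspaces. Discarding all other components gives ${\rm Trv}\ge(\ell+1)\Sigma/3$. Hence $\mathcal A\le24\kappa^2\,{\rm Trv}$. ∎

**Proof of Corollary 2.6.** Let $m(s)\doteq\pi_{\beta_0+s}(H)$. Then $m(0)\le h$, $\int_0^\Delta m=q$ and $-m'(s)=\operatorname{Var}_{\pi_{\beta_0+s}}H$. Write $\rho=1/(L\psi)$, where $L=\int_0^\Delta ds/\psi(s)$. Integration by parts gives
$$\int\frac{\operatorname{Var}_{\pi_\beta}H}{\rho(\beta)}\,d\beta\le L\Big(h\psi(0)+\int_0^\Delta\psi'(s)m(s)\,ds\Big).\tag{12}$$
By (5), $\mathcal A$ is at most $\tau$ times the left side.

In part 1, $\psi=s+1/h$ and $L=\ln(1+\Delta h)$. The right side of (12) equals $L(1+q)$.

In part 2, $\psi=(s+\bar q/h)(1+s/\bar q)$. We have $L\le\frac h{h-1}\ln h\le2\ln h$, $h\psi(0)=\bar q$ and $\psi'\le2+2s/\bar q$.

Since $m$ is nonincreasing, $m(s)\le q/s\le1/2$ for $s\ge2\bar q$. On that range, $H^2\ge H$ gives $-m'\ge m-m^2\ge m/2$. So $m(s)\le\frac12e^{-(s-2\bar q)/2}$ there, and $\int_0^\Delta s\,m(s)\,ds\le2\bar qq+2$. It follows that
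$$\int_0^\Delta\psi'm\le6q+4/\bar q\le10\bar q .$$
The right side of (12) is at most $22\bar q\ln h$. Theorem 2.4 now gives (6). ∎

### A.4 Analysis of the pilot stage

Put $M\doteq\lceil1/(\varepsilon\ell^{3/2})\rceil$, and draw one state $x_0$. For each $i$, repeat the following $\ell^2M$ times independently.

1. Pick $\beta\in I_i$ uniformly.
2. Run two independent copies of $\mathcal G_\beta$ from $x_0$ for time $2M$, in continuous time at rate $1$.
3. Let $\bar f$ and $\bar f'$ be their time averages of $f\doteq|I_i|H\in[0,1]$ over $[M,2M]$. Record $S\doteq M(\bar f-\bar f')^2\in[0,M]$.

The statistic $S$ is a version of the two-chain variance estimator of [4]. Let $\hat s_i$ be the average of the recorded values plus $\ell^{-2}$. The pilot returns the density that spreads mass $\omega_i\propto\sqrt{\hat s_i}$ uniformly on $I_i$.

**Proof of Theorem 2.7.** The correctness part of Lemma A.2 holds for every path, and the copies remain independent. So correctness is unchanged. For the cost, we condition on $x_0$.

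*Bias of the pilot.* After $j$ steps, each chain is within total variation distance $2^{-\lfloor j/t_{\rm mix}\rfloor}$ of stationarity [18]. Averaging over a Poisson number of steps bounds the distance at time $t$ by $2e^{-t/(2t_{\rm mix})}$. In particular, every nonzero eigenvalue $\gamma$ of $I-\mathcal G_\beta$ is at least $1/(2t_{\rm mix})$.

The assumption on $\varepsilon$ gives $M\ge12t_{\rm mix}\ln(2\ell t_{\rm mix})$. Hence $\gamma M\ge2$ and $4Me^{-M/(2t_{\rm mix})}\le\ell^{-2}$.

Let $c_\gamma$ be the squared norm of the projection of $f$ on the eigenspace of $\gamma$. If both chains were stationary at time $M$, the mean of $S$ given $\beta$ would be
$$4\sum_{\gamma>0}\frac{c_\gamma}\gamma\Big(1-\frac{1-e^{-\gamma M}}{\gamma M}\Big).$$
This lies between $2|I_i|^2\sigma_\beta^2$ and $4|I_i|^2\sigma_\beta^2$. The actual start changes the mean by at most $4Me^{-M/(2t_{\rm mix})}$. Averaging over $\beta$, we get
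$$2A_i-\ell^{-2}\le\mathbb ES\le4A_i+\ell^{-2}.$$

*Action of the learned path.* By Jensen's inequality, $\mathbb E\sqrt{\hat s_i}\le2\sqrt{A_i}+2/\ell$. Lemma A.1, with $b=M$ and $n=\ell^2M$, together with $\hat s_i\ge\ell^{-2}$, gives
$$\mathbb E\frac{A_i}{\hat s_i}\le\frac12\,\mathbb E\frac{\mathbb ES+\ell^{-2}}{\hat s_i}\le1 .$$
So $\mathbb E[A_i/\sqrt{\hat s_i}]\le\sqrt{A_i}$. The action is $\mathcal A=\sum_{i,j}A_i\sqrt{\hat s_j/\hat s_i}$, and the $\hat s_i$ are independent. Therefore
$$\mathbb E\mathcal A\le\sum_iA_i+\mathcal L(2\mathcal L+2)\le4\mathcal L^2+1 .$$

*Cost.* The pilot has expected cost $T+4\ell^3M^2\le T+16/\varepsilon^2$. With probability at least $0.9$, both this cost and $\mathcal A$ are at most twenty times their expectations. By Lemma A.2, a copy halts within cost $O(T/\varepsilon+(1+\mathcal L^2)/\varepsilon^2)$ with probability at least $0.72>2/3$. The proof of Theorem 2.4 now applies.

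*Bound on $\mathcal L$.* Let $\rho$ be the first density of Corollary 2.6. It varies by a factor of at most $e$ on each $C_j$, so $|C_j|\le e/(n\rho(\beta))$ for all $\beta\in C_j$. Two applications of the Cauchy–Schwarz inequality give
$$\mathcal L^2\le\Big(\sum_j\Big(|C_j|\int_{C_j}\sigma_\beta^2\,d\beta\Big)^{1/2}\Big)^2\le\Big(\sum_j\sup_{C_j}\tau_\beta\Big)\cdot\frac en\int\frac{\operatorname{Var}_{\pi_\beta}H}{\rho(\beta)}\,d\beta .$$
The claim follows from (12). ∎

### A.5 Missing proofs: lower bounds

**Proof of Theorem 3.1.** We hide one extra state in the instance. Let $\eta\doteq6\varepsilon\le0.03$. Add a state $\star$ with $H(\star)=0$ and $a(\star)=\eta Z(\beta_*)$. Put
$$\eta_\beta\doteq\eta Z(\beta_*)/Z(\beta)\le\eta,\qquad r\doteq2/T\le2/3 .$$
The new Gibbs distribution $\pi'_\beta$ gives $\star$ the mass $\eta_\beta/(1+\eta_\beta)$. The new ratio is
$$Q'=Q\,\frac{1+\eta}{1+\eta Q}\ge Q\,\frac{1+6\varepsilon}{1+3\varepsilon}.$$
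Hence $(1-\varepsilon)Q'>(1+\varepsilon)Q$, and no output is correct for both instances. The bounds $h$ and $\bar q$ remain valid.

For $x,y\in\Omega$, define
$$\mathcal G'_\beta(x,y)=(1-r\eta_\beta)\mathcal G_\beta(x,y),\qquad\mathcal G'_\beta(x,\star)=r\eta_\beta,$$
$$\mathcal G'_\beta(\star,y)=r\pi_\beta(y),\qquad\mathcal G'_\beta(\star,\star)=1-r .$$
This chain is reversible with respect to $\pi'_\beta$. Its nontrivial eigenvalues are those of $\mathcal G_\beta$ multiplied by $1-r\eta_\beta$, together with $1-r-r\eta_\beta\in[0,1-2/T]$. So its relaxation time is at most $T$.

Next we bound its mixing time. The probability of a jump into $\star$ within $T$ steps is at most $2\eta$. Started in $\Omega$ and conditioned on no such jump, the chain follows $\mathcal G_\beta$, and after $T$ steps it is within distance $1/8$ of $\pi_\beta$. Started at $\star$, it leaves within $T$ steps except with probability at most $e^{-2}$, and it lands with law $\pi_\beta$. Finally, $\pi_\beta$ is within distance $\eta$ of $\pi'_\beta$. The distance to stationarity after $T$ steps is thus at most $e^{-2}+3\eta<1/4$. A $T$-valid algorithm must therefore be correct on the new instance.

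Consider any execution on the original instance. On the new instance, the probability of the outcome of each step is multiplied by at least $1-r\eta\ge e^{-24\varepsilon/T}$. The probability of the outcome of each draw is multiplied by $1/(1+\eta Q)\ge e^{-6\varepsilon Q}$. The likelihood of the execution is therefore multiplied by at least
$$\exp\Big(-\frac{24\varepsilon}T\,(n_{\rm step}+TQ\,n_{\rm draw})\Big).$$

Let $E$ be the event that the algorithm returns a value in $(1\pm\varepsilon)Q$ while violating the inequality of the theorem. On the new instance this output is wrong. Writing $\mathbb P$ and $\mathbb P'$ for probabilities on the two instances, we get
$$\delta\ge\mathbb P'(E)\ge4\delta\,\mathbb P(E).$$
So $\mathbb P(E)\le1/4$. The algorithm is correct on the original instance with probability at least $1-\delta$. Hence the inequality holds with probability at least $3/4-\delta\ge1/2$. ∎

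**Proof of Corollary 3.2.** Let $\mathcal G_\beta$ resample from $\pi_\beta$ with probability $1/\tau_0$ and otherwise stay put. Its relaxation time is $\tau_0$, and its mixing time is at most $2\tau_0\le T/3$. Theorem 3.1, applied to any such instance with $\ln2\le q\le\bar q$, gives $B=\Omega(T/\varepsilon)$.

For the second term we use Theorem 1.3 of [8], which concerns an oracle that returns the energy of an independent Gibbs sample at a chosen temperature. Let $\bar q\ge256$, $h\ge e^{256}$ and $\varepsilon'<1/4$. An algorithm that estimates $1/Q$ within relative error $\varepsilon'$ with probability at least $3/4$, on all instances with parameters $\bar q$ and $h$, must in the worst case make
$$\Omega\big(\min(\bar q\ln h,\bar q^2)/\varepsilon'^2\big)$$
queries. The hard instances in its proof have a finite temperature interval and energies in $\{0\}\cup[1,h]$.

Take the energy levels as states, with their multiplicities, and use the chains above. We can simulate a step by querying the oracle with probability $1/\tau_0$. We can simulate a draw, which costs $T\ge\tau_0$, by one query. Abort the simulation before its cost exceeds $B$. The expected number of queries is then at most $B/\tau_0$.

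Abort also before the number of queries exceeds $10B/\tau_0$. By Markov's inequality, the simulation fails with probability at most $2\delta+1/10<1/4$. The reciprocal of a correct output estimates $1/Q$ within relative error $2\varepsilon$. Hence $10B/\tau_0=\Omega(\bar q\ln h/\varepsilon^2)$. ∎
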